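# Simultaneous prediction of nonlinear functionals of a Gaussian spatial signal

Claude

*Autonomous unpublished manuscript*

## Abstract

A map of a spatial signal is usually drawn once and then used to answer many nonlinear questions. The covariance-matching constrained kriging predictor of Aldworth and Cressie (2003) was designed for this purpose. However, its optimality concerns a linearization of the functional, and it holds only for special gradients. We show that for other gradients it can lose an arbitrarily large factor.

We give a closed-form linear predictor that satisfies the same constraints, in a model with known covariances and an unknown linear trend. Let $\theta^2<1$ be the largest ratio of the variance of the estimated trend to that of the signal. The new predictor's error matrix is at most $2/(1-\theta)$ times that of universal kriging, and this constant is best possible. In the Gaussian case, the same constant holds for every measurable functional and against every competing predictor, when exact mean-squared errors are integrated over the trend coefficients.

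For each Gaussian model with $\theta\le1$ and each Gaussian prior giving a nonsingular posterior variance, we also determine, up to absolute constants, the best worst-case error ratio among all predictors that reproduce the distribution of the signal. A linear predictor attains it to within an absolute factor. Our predictors need no randomization if the number of predictands is at most the residual degrees of freedom.

*Keywords:* Conditional simulation; Covariance-matching constrained kriging; Geostatistics; Hermite expansion; Minimax prediction

## 1. Introduction

Consider an agency that publishes a map of a pollutant, based on noisy readings from a few monitors. One user reads off the area over which a standard is exceeded, another the mean concentration in that area, and a third the largest block average. Each applies a nonlinear function $g$ to the map, and the agency does not know $g$ in advance. Kriging maps are too smooth for such uses, and the answers obtained from them are biased.

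Cressie (1993) addressed the bias by requiring a linear predictor to have the variance of its predictand. Aldworth and Cressie (2003) imposed the corresponding requirement on the covariance matrix of $m$ predictands; software is described by Hofer and Papritz (2011). In the Gaussian case, their covariance-matching (CM) predictor is unbiased for every integrable $g$. Their main result (Proposition 2) states that it minimizes the $\delta$-method approximation to the mean-squared prediction error (MSPE), provided that the gradient of $g$ at the mean is one of $m$ particular eigenvectors. This leaves open what happens for other gradients, for the exact MSPE, and for nonsmooth functionals such as exceedance proportions.

When the mean is known, the same constraint has been studied in two other fields. In factor analysis, Green (1969) minimized the trace of the error matrix. Ten Berge et al. (1999) minimized its determinant, and identified the solution with a predictor of McDonald (1981). Neudecker (2004) weakened the rank assumptions, and Krijnen (2006) compared the error matrices of the main predictors. In image restoration, Freirich et al. (2021) used optimal transport to minimize total squared error among all distribution-preserving predictors. These criteria measure the error in the signal itself, not in its nonlinear functionals.

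A guarantee for all functionals is available from conditional simulation (Journel, 1974). One draw from the posterior distribution has exactly twice the smallest possible MSPE (see Aldworth and Cressie, 2003, Section 3.2; Blau and Michaeli, 2018). But such a draw requires a known mean or a specified prior, and it is generally not unbiased at every value of an unknown trend.

In this paper, we obtain a guarantee for all functionals within the class of linear predictors considered by Aldworth and Cressie, with the trend unknown. We assume only the more stringent of their two existence conditions, which can be written as $\theta<1$ for a number $\theta$ defined in Section 3. We construct one predictor that is within a factor $2/(1-\theta)$ of optimal for every gradient. Under Gaussianity, we prove a corresponding bound for the exact MSPE of every functional (Proposition 2). The constant is sharp, whereas neither CM nor the trace-optimal predictor admits any finite constant depending on $\theta$ alone (Proposition 4). We also determine, up to absolute constants, what is achievable in each individual nondegenerate Gaussian model, allowing nonlinear and randomized competitors (Proposition 3).

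Section 2 gives the model, and Section 3 sets out the criteria. The predictors and their properties are presented in Section 4. Section 5 compares them with earlier predictors, and Section 6 contains conclusions. The longer proofs are in the appendix.

## 2. Spatial model

The data $Z\in\mathbb R^n$ are observations of a spatial signal with additive measurement error. The vector $S\in\mathbb R^m$ collects the point values or block averages of the signal that are to be mapped. We assume that

$$E_\beta[Z]=X\beta,\quad E_\beta[S]=X_m'\beta,\quad \operatorname{var}[Z]=\Sigma,\quad \operatorname{var}[S]=\Sigma_m,\quad \operatorname{cov}[Z,S]=C. \tag{2.1}$$

Here $\beta\in\mathbb R^q$ is unknown and the matrices are known. The matrix $X$ has rank $q$, and $\Sigma$ and $\Sigma_m$ are positive definite (p.d.). A known mean corresponds, after centering, to $q=0$.

The model is called *Gaussian* if $(Z,S)$ is jointly Gaussian for each $\beta$. Since $g$ will be arbitrary, this covers signals that are Gaussian on a transformed scale, such as log concentrations. A *Gaussian prior* is a distribution $\Pi=N(\beta_0,\Psi)$ for $\beta$, where $\Psi$ may be singular. The choice $\Psi=0$ gives statements at a fixed $\beta$.

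We write $A_1\preceq A_2$ if $A_2-A_1$ is nonnegative definite (n.n.d.), and $|u|_A=(u'Au)^{1/2}$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Square roots of matrices are symmetric and n.n.d.

## 3. Spatial prediction of functionals of the signal

### 3.1. Kriging in canonical form

Define

$$\Omega=(X'\Sigma^{-1}X)^{-1},\qquad \hat\beta=\Omega X'\Sigma^{-1}Z,\qquad T=X_m'\hat\beta .$$

Let $r=n-q$, and choose an $n\times r$ matrix $J$ with $J'X=0$ and $J'\Sigma J=I$. Then $\xi=\Omega^{-1/2}(\hat\beta-\beta)$ and $R=J'Z$ are centered and uncorrelated, with identity covariance matrices. The map $Z\mapsto(\hat\beta,R)$ is a linear bijection. Put

$$F=\Omega^{1/2}X_m,\qquad G=\operatorname{cov}[R,S],\qquad H=\operatorname{cov}[\xi,S],\qquad \Delta=H-F .$$

Regressing $S$ on $(\xi,R)$ gives

$$S=X_m'\beta+H'\xi+G'R+\eta=T+G'R+\Delta'\xi+\eta, \tag{3.1}$$

where $\eta$ is centered and uncorrelated with $Z$. Its covariance matrix $D_0$ is the error matrix of simple kriging. The universal kriging predictor is $T+G'R$, where $G'R=C'\Sigma^{-1}(Z-X\hat\beta)$, and its error matrix is

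$$M=D_0+\Delta'\Delta .$$

Aldworth and Cressie's predictor is built from

$$P=\Sigma_m-F'F,\qquad Q=G'G,$$

both of which they assume to be p.d. We shall use a third matrix, which in general is not symmetric:

$$L=\operatorname{cov}[S-T,S]=\Sigma_m-F'H=P-F'\Delta . \tag{3.2}$$

Computing $\operatorname{var}[S-T]$ in two ways gives

$$Q+M=P-F'\Delta-\Delta'F. \tag{3.3}$$

Finally, define $\theta\ge0$ by

$$\theta^2=\max_{y\ne0}\frac{\operatorname{var}[y'T]}{\operatorname{var}[y'S]}=\lambda_{\max}(\Sigma_m^{-1}F'F).$$

Thus $P$ is p.d. if and only if $\theta<1$. For a constant unknown mean, $\theta^2=\mathbf 1'\Sigma_m^{-1}\mathbf 1/\mathbf 1'\Sigma^{-1}\mathbf 1$.

We take $r\ge m$ throughout, which is automatic when $Q$ is p.d. If $r<m$, append $m-r$ independent standard normal variables to $R$, and zero rows to $G$. The results then hold as stated, with "linear" meaning linear in the data and these auxiliary variables.

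### 3.2. Matching predictors

Suppose that the model is Gaussian. A *matching predictor* is a measurable, possibly randomized, function $\hat S$ of $Z$ that has the same distribution as $S$ for every $\beta$. Equivalently, $g(\hat S)$ is unbiased for $g(S)$ for every bounded measurable $g$.

Under a Gaussian prior $\Pi$, the smallest MSPE of any predictor of $g(S)$ is $E_\Pi\operatorname{var}_\Pi[g(S)\mid Z]$. Define the *worst-case ratio* $\kappa_\Pi(\hat S)$ to be the least $\kappa$ such that

$$E_\Pi[g(\hat S)-g(S)]^2\le\kappa\,E_\Pi\operatorname{var}_\Pi[g(S)\mid Z]\quad\text{whenever }E_\Pi[g(S)^2]<\infty, \tag{3.4}$$

and to be infinite if there is no such $\kappa$. The competitor on the right is tailored to $g$ and to $\Pi$, and it need not be linear or unbiased.

Under $\Pi$, the vectors $\beta,\xi,R,\eta$ are independent. Hence, by (3.1),

$$D\equiv\operatorname{var}_\Pi[S\mid Z]=D_0+\Delta'\operatorname{var}_\Pi[\xi\mid\hat\beta]\,\Delta\preceq M. \tag{3.5}$$

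If $\Psi=0$, then $D=D_0$. If $\Psi=t\Omega$ with $t>0$, then $\operatorname{var}_\Pi[\xi\mid\hat\beta]=t(1+t)^{-1}I$, and so

$$M\preceq(1+1/t)D. \tag{3.6}$$

## 4. Kriging with constraints, for all functionals

The covariance-matching constraints on a linear predictor $\hat S=A'Z$ are

(C1): $E_\beta[\hat S]=E_\beta[S]$ for all $\beta$,

(C2): $\operatorname{var}[\hat S]=\Sigma_m$.

On writing $\hat S$ as a linear function of $(\hat\beta,R)$, we see that their solutions are exactly

$$\hat S_B=T+B'R,\qquad B'B=P. \tag{4.1}$$

In the Gaussian case these are matching predictors. By (3.1), the error matrix of $\hat S_B$ is

$$M_B=M+(B-G)'(B-G). \tag{4.2}$$

The $\delta$-method approximates the MSPE of $g(\hat S_B)$ by $y'M_By$, where $y$ is the gradient of $g$ at the mean. The CM predictor is given by $B=GK_{\rm cm}$, where $K_{\rm cm}=Q^{-1/2}P^{1/2}$.

We begin with a benchmark. Define

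$$\ell(y)=|y|_M^2+(|y|_P-|y|_Q)^2 ,$$

which is the MSPE of Cressie's (1993) constrained kriging predictor of $y'S$. Part (i) below contains Aldworth and Cressie's Proposition 2 and its converse. The existence statement in part (ii) is in the spirit of Hansen and Torgersen (1974).

**Proposition 1.**

(i) *If $P$ is n.n.d., the minimum of $y'M_By$ subject to (C1) and (C2) is $\ell(y)$. If $P$ and $Q$ are p.d., CM attains it at $y\ne0$ if and only if $y$ is an eigenvector of $K_{\rm cm}$.*

(ii) *In a Gaussian model, a matching predictor exists if and only if $P$ is n.n.d. For every matching predictor and every $\beta$, the vector $\hat S-T$ is $N(0,P)$ and independent of $\hat\beta$, and $E_\beta[y'\hat S-y'S]^2\ge\ell(y)$ for all $y$.*

**Proof.** (i) We have $|By|=|y|_P$ and $|Gy|=|y|_Q$. By (4.2) and the triangle inequality, $y'M_By\ge\ell(y)$, with equality if and only if $By$ and $Gy$ are nonnegative multiples of one vector. This can be arranged by multiplying $B$ on the left by an orthogonal matrix. For CM, $G$ is injective and the eigenvalues of $K_{\rm cm}$ are positive, which gives the second assertion.

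(ii) Sufficiency follows from (4.1). Conversely, write $\hat S-T=\psi(\hat\beta,R,\omega)$, where $\omega$ is the auxiliary randomness. The function $\phi_v(b)=E\exp\{iv'\psi(b,R,\omega)\}$ does not depend on $\beta$. Matching implies that, for all $\beta$,

$$E_\beta[e^{iv'T}\phi_v(\hat\beta)]=E_\beta[e^{iv'S}]=E_\beta[e^{iv'T}]\,e^{-v'Pv/2}.$$

By completeness of the normal location family, $\phi_v(b)=e^{-v'Pv/2}$ for almost every $b$. The null set can be chosen to serve all rational $v$, and hence all $v$ by continuity. Therefore $P$ is n.n.d., and $\hat S-T$ is $N(0,P)$ given $\hat\beta$.

Now $\hat S-S=(\hat S-T-G'R)-(\Delta'\xi+\eta)$. The two terms are uncorrelated, since each of $\hat S-T$ and $R$ is independent of $\xi$ and of $\eta$. The second term has covariance matrix $M$, and the triangle inequality in $L^2$ applied to the first completes the proof. □

We now seek one $B$ that serves all $y$ and all $g$. Suppose that $\theta<1$. Since $H'H\preceq\Sigma_m$, (3.2) gives $u'Lu\ge(1-\theta)u'\Sigma_mu$, and so $L$ is invertible.

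**Definition.** Suppose that $P$ is p.d. Put $Y=P^{-1/2}L$, and take a polar decomposition

$$GY^{-1}=U\Lambda ,$$

where $U$ is $r\times m$, $U'U=I$, and $\Lambda$ is symmetric and n.n.d. The *uniform covariance-matching* (UC) *predictor* is

$$\hat S_{\rm uc}=T+P^{1/2}U'R .$$

This is (4.1) with $B=UP^{1/2}$, so (C1) and (C2) hold. If $Q$ is singular, any choice of $U$ will do. If $Q$ is p.d., then

$$\hat S_{\rm uc}=X_m'\hat\beta+K_{\rm uc}'C'\Sigma^{-1}(Z-X\hat\beta),$$

where

$$K_{\rm uc}=L^{-1}P^{1/2}\{P^{1/2}(L')^{-1}QL^{-1}P^{1/2}\}^{-1/2}P^{1/2}. \tag{4.3}$$

Thus UC differs from CM only in an $m\times m$ matrix. For $m=1$ it is constrained kriging. For a known mean, $L=P$ and (4.3) gives the predictor of ten Berge et al. (1999). The use of $L$ to account for the unknown trend appears to be new.

The following is our main result.

**Proposition 2.** *Assume (2.1) and $\theta<1$.*

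(i) *The error matrix of UC satisfies*

$$M_{\rm uc}\preceq\frac{2}{1-\theta}\,M .$$

*In particular, $y'M_{\rm uc}y\le2\ell(y)/(1-\theta)$ for every $y\in\mathbb R^m$.*

(ii) *Suppose that the model is Gaussian. For every Gaussian prior $\Pi$, and every $\gamma\ge1$ such that $M\preceq\gamma D$,*

$$\kappa_\Pi(\hat S_{\rm uc})\le\frac{2\gamma}{1-\theta}.$$

(iii) *Suppose that the model is Gaussian. For all measurable $g:\mathbb R^m\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R$,*

$$\int_{\mathbb R^q}E_\beta[g(\hat S_{\rm uc})-g(S)]^2\,d\beta\le\frac{2}{1-\theta}\int_{\mathbb R^q}E_\beta[h(Z)-g(S)]^2\,d\beta .$$

**Proof.** See the appendix. □

The predictor depends on neither $g$ nor $\Pi$, and the bounds involve the dimensions only through $\theta$ and $\gamma$. For a known mean, part (i) follows easily from the formula of ten Berge et al. (1999), and we do not claim that case as new.

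With $\Psi=0$, part (ii) compares UC, at each $\beta$, with the best predictor that knows $\beta$. The factor $\gamma$ is then the loss of universal kriging relative to simple kriging. Such a factor is unavoidable: taking $g$ linear in (3.4) and using Proposition 1(ii) shows that $M\preceq\kappa_\Pi(\hat S)D$ for any matching predictor with a finite ratio.

Part (iii) is informative when its right side is finite, as it can be for an exceedance proportion under a constant unknown mean. Otherwise, (ii) and (3.6) give a constant arbitrarily close to $2/(1-\theta)$ under proper diffuse priors.

The bound in Proposition 2 grows as $\theta\to1$. Section 5 shows that this is necessary in the worst case, but a particular model may be more favorable. We next identify the order of the best ratio in each model.

Fix a Gaussian prior for which $D$ is p.d. Let $t_*$ be the least $t>0$ such that

$$M\preceq tD\quad\text{and}\quad (P-L)'(P+tD)^{-1}(P-L)\preceq tD. \tag{4.4}$$

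Both conditions hold for large $t$ and persist as $t$ increases, and $t_*\ge1$ by (3.5).

To define a ridge version of UC, replace $S$ by $D^{-1/2}S$, so that $D=I$. This changes neither $t_*$ nor the worst-case ratios. With $t=t_*$, put

$$Y_t=(P+tI)^{-1/2}(L+tI),\qquad GY_t^{-1}=U_t\Lambda_t,\qquad \hat S_{\rm ridge}=T+P^{1/2}U_t'R, \tag{4.5}$$

where the middle equation is a polar decomposition, and then transform back. The proof below shows that $Y_t$ is invertible. This linear predictor satisfies (C1) and (C2), and it depends on $\Psi$ but not on $\beta_0$.

**Proposition 3.** *Suppose that the model is Gaussian, that $\theta\le1$, and that $\Pi$ is a Gaussian prior for which $D$ is p.d. Then*

$$\frac{t_*}{12}\le\inf_{\hat S}\kappa_\Pi(\hat S)\le\kappa_\Pi(\hat S_{\rm ridge})\le288\,t_*,$$

*where the infimum is over all matching predictors, including nonlinear and randomized ones.*

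**Proof.** See the appendix. □

By Proposition 1(ii), the condition $\theta\le1$ cannot be relaxed. Thus, whenever matching is possible and $D$ is p.d., leaving the linear class improves the worst-case ratio by at most an absolute factor. The constants 12 and 288 have not been optimized.

## 5. Comparison of the predictors

Besides CM, we consider the predictor that minimizes $\operatorname{tr}M_B$ (Green, 1969; Freirich et al., 2021). For p.d. $P$ and $Q$ it is given by $B=GK_{\rm tr}$, where

$$K_{\rm tr}=P^{1/2}(P^{1/2}QP^{1/2})^{-1/2}P^{1/2}.$$

The examples have $q=1$, $m=2$ and $n=3$. They are specified by $F,G,H$ and a p.d. matrix $D_0$. Given these, take $\xi,R,\eta$ independent and Gaussian, put $Z=(\beta+\xi,R')'$ and $X_m=F$, and define $S$ by (3.1).

The joint covariance matrix of $(Z,S)$ is then p.d., and it remains so when a small $\tau^2I$ is subtracted from its $Z$-block. Hence each example is a spatial model on five sites, with measurement-error variance $\tau^2>0$ and a covariance function that need not be stationary.

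**Proposition 4.** *Fix $\theta\in[0,1)$.*

(i) *For each $c<2/(1-\theta)$, there is a Gaussian model with this $\theta$ in which every matching predictor has the following two properties. First, at each $\beta$ there is a $y$ with $E_\beta[y'\hat S-y'S]^2>c\,\ell(y)$. Second, $\kappa_\Pi(\hat S)>c$ for every Gaussian prior $\Pi$.*

(ii) *For each $c<\infty$, there is a Gaussian model with this $\theta$, with $P$ and $Q$ p.d. and $M=D_0$, in which both CM and the trace-optimal predictor satisfy $e_1'M_Be_1>c\,\ell(e_1)$, where $e_1=(1,0)'$.*

**Proof.** (i) For small $a>0$, take

$$F=(\theta,0),\quad H=((1-2a^2)^{1/2},0),\quad G=\operatorname{diag}(a,1),\quad D_0=\operatorname{diag}(a^2,a^4).$$

Then $\Sigma_m=\operatorname{diag}(1,1+a^4)$, so the model has the required $\theta$, and $P=\operatorname{diag}(1-\theta^2,1+a^4)$.

Let $y_\pm=(1,\pm1/a)'$. We have $|y_\pm|_P^2-|y_\pm|_Q^2=1-\theta^2$ and $|y_\pm|_Q\ge1/a$. Therefore, as $a\to0$,

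$$\ell(y_\pm)\to(1-\theta)^2,\qquad M_{11}\to(1-\theta)^2,\qquad \ell(e_1)\to(1-\theta)^2+1-\theta^2=2(1-\theta).$$

The average of the MSPEs in the directions $y_+$ and $y_-$ is at least the MSPE in the direction $e_1$. By Proposition 1(ii), the latter is at least $\ell(e_1)$. This proves the first property for small $a$. The second follows from $\kappa_\Pi(\hat S)\ge\ell(e_1)/D_{11}\ge\ell(e_1)/M_{11}$.

(ii) Let $Q$ be any nondiagonal p.d. $2\times2$ matrix. Take $G=Q^{1/2}$, $D_0=\operatorname{diag}(a,1)$ and $H=F$, so that $M=D_0$ and $P=Q+D_0$. Choosing $F$ with $FP^{-1}F'=\theta^2/(1-\theta^2)$ gives the required $\theta$.

As $a\to0$, we have $\ell(e_1)\to0$. By (4.2) and continuity, it suffices to show that neither $K_{\rm cm}$ nor $K_{\rm tr}$ fixes $e_1$ at $a=0$. There $P=Q+e_2e_2'$, where $e_2=(0,1)'$.

If $K_{\rm cm}e_1=e_1$, the symmetric matrix $P^{1/2}-Q^{1/2}$ annihilates $e_1$. It therefore equals $ke_2e_2'$ for some $k\ne0$. Squaring gives $0=(P-Q)_{12}=k(Q^{1/2})_{12}$, so $Q$ is diagonal, a contradiction.

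If $K_{\rm tr}e_1=e_1$, symmetry gives $K_{\rm tr}=\operatorname{diag}(1,k)$. The off-diagonal entry of $K_{\rm tr}QK_{\rm tr}=P$ forces $k=1$. Hence $P=Q$, again a contradiction. □

Part (i), together with (3.6), shows that $2/(1-\theta)$ cannot be lowered in Proposition 2(i) or 2(ii), whichever matching predictor is used.

Part (ii) has a simple interpretation. The first predictand is almost known from the data, but CM and the trace-optimal predictor disturb it while restoring the variance of the second. In the same model, UC has $\kappa_\Pi\le2/(1-\theta)$ for every Gaussian prior.

## 6. Conclusions

Two conclusions follow. The first is that the choice among solutions of the covariance-matching constraints matters. Replacing $Q^{-1/2}P^{1/2}$ by (4.3) retains the unbiasedness properties of CM. It gives a sharp guarantee for every gradient and, under Gaussianity, a guarantee for the exact MSPE of every square-integrable functional. The price is that UC need not be exactly optimal along the eigenvectors of $K_{\rm cm}$.

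The second conclusion is that, in a Gaussian model with $\theta\le1$ and nonsingular posterior variance, the cost of using one unbiased map for all functionals is given, up to absolute constants, by the number $t_*$ in (4.4).

All our results treat the covariances as known. We have not analyzed the effect of estimating them, and for non-Gaussian models we claim only Propositions 1(i) and 2(i).

## Appendix

The proofs rest on two lemmas. For a predictor (4.1), define

$$N=\operatorname{cov}[S-\hat S_B,S]=L-B'G .$$

By (C2), $M_B=N+N'$. Thus the $\delta$-method sees only the symmetric part of $N$. For nonlinear $g$ we shall control the whole matrix.

In a Gaussian model with a Gaussian prior, $S$ and $\hat S_B$ are jointly Gaussian, with a common mean $\mu$ and a common p.d. covariance matrix $\Gamma$. Since $S-\hat S_B$ is independent of $\beta$, we have $\operatorname{cov}_\Pi[\hat S_B,S]=\Gamma-N$.

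Further, $E_\Pi[u'S-v'\hat S_B\mid\hat\beta,R]$ is a function of $\hat\beta$ plus the independent term $(Gu-Bv)'R$. Hence

$$\operatorname{var}_\Pi[u'S-v'\hat S_B]\ge|u|_D^2+|Gu-Bv|^2. \tag{A.1}$$

We use the Hermite expansion in the following standard form (Janson, 1997, Chapter 4). Let $g$ be square-integrable under the standard normal distribution on $\mathbb R^m$. There are tensors $f_k\in(\mathbb R^m)^{\otimes k}$, with $\sum_k|f_k|^2<\infty$, such that

$$E[g(S_2)g(S_1)]=\sum_{k\ge0}f_k'\,\Phi^{\otimes k}f_k \tag{A.2}$$

whenever $S_1$ and $S_2$ are jointly Gaussian, each is standard normal, and $\operatorname{cov}[S_2,S_1]=\Phi$.

Condition (b) below is a discrete-time analog of the sector condition used for nonsymmetric Ornstein–Uhlenbeck semigroups (see, e.g., Maas and van Neerven, 2009).

**Lemma 1.** *Consider a Gaussian model, a Gaussian prior $\Pi$, and a predictor (4.1). Suppose that there are n.n.d. matrices $A_1,A_2\preceq D$ and a number $c>0$ such that, for all $u$ and $v$,*

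(a) $\operatorname{var}_\Pi[u'S-v'\hat S_B]\ge|u|_{A_1}^2+|v|_{A_2}^2$,

(b) $|v'Nu|\le c\,|u|_{A_1}|v|_{A_2}$.

*Then $\kappa_\Pi(\hat S_B)\le2c$.*

**Proof.** After an affine change of coordinates, we may assume that $\mu=0$ and $\Gamma=I$. Then $A_i\preceq D\preceq I$. Put $\Phi=I-N$.

Apply (A.2) to $(S,\hat S_B)$. Apply it also to two copies of $S$ that are conditionally independent given $Z$, whose cross-covariance is $I-D$. This gives

$$E_\Pi[g(\hat S_B)-g(S)]^2=2\sum_{k\ge1}f_k'(I-\Phi^{\otimes k})f_k,$$

$$E_\Pi\operatorname{var}_\Pi[g(S)\mid Z]=\sum_{k\ge1}f_k'\{I-(I-D)^{\otimes k}\}f_k .$$

We compare the two series term by term.

Condition (a) says that $2v'\Phi u\le|u|_{I-A_1}^2+|v|_{I-A_2}^2$. Rescaling $u$ and $v$ gives $|v'\Phi u|\le|u|_{I-A_1}|v|_{I-A_2}$. By this and (b), there are matrices $O_1,O_2$ of norm at most one such that

$$\Phi=(I-A_2)^{1/2}O_1(I-A_1)^{1/2},\qquad N=c\,A_2^{1/2}O_2A_1^{1/2}.$$

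In singular cases, $O_1$ and $O_2$ are defined using Moore–Penrose inverses.

Fix $k\ge1$. For $i=1,2$ and $j=1,\dots,k$, define the n.n.d. matrices

$$V_{ij}=(I-A_i)^{\otimes(j-1)}\otimes A_i\otimes I^{\otimes(k-j)} .$$

Their sum telescopes, and tensor powers preserve the order of n.n.d. matrices. Hence

$$\sum_{j=1}^kV_{ij}=I-(I-A_i)^{\otimes k}\preceq I-(I-D)^{\otimes k}.$$

Telescoping in the same way,

$$I-\Phi^{\otimes k}=\sum_{j=1}^k\Phi^{\otimes(j-1)}\otimes N\otimes I^{\otimes(k-j)}
=c\sum_{j=1}^kV_{2j}^{1/2}\{O_1^{\otimes(j-1)}\otimes O_2\otimes I^{\otimes(k-j)}\}V_{1j}^{1/2}.$$

The matrices in braces have norm at most one. Therefore, for every tensor $f$,

$$f'(I-\Phi^{\otimes k})f\le\frac c2\sum_{j=1}^k(f'V_{1j}f+f'V_{2j}f)\le c\,f'\{I-(I-D)^{\otimes k}\}f .$$

Taking $f=f_k$ and summing over $k$ proves the lemma. □

**Lemma 2.** *Consider a Gaussian model, a Gaussian prior with $D=I$, and a predictor (4.1). If $\|N\|\le\nu$, then $\kappa_\Pi(\hat S_B)\le36\nu$.*

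**Proof.** Since $I\preceq M\preceq M_B=N+N'\preceq2\nu I$, we have $2\nu\ge1$. Let $A=(I+\nu\Gamma^{-1})^{-1}\preceq I$. Minimizing a quadratic gives the parallel-sum formula (Anderson and Duffin, 1969),

$$|v|_A^2=\min\{|v_1|^2+|v_2|_\Gamma^2/\nu:\ v_1+v_2=v\}. \tag{A.3}$$

Let $\sigma^2=\operatorname{var}_\Pi[u'S-v'\hat S_B]$. By (A.1), $|u|\le\sigma$. The identity

$$(u-v)'\hat S_B=(u'S-v'\hat S_B)-u'(S-\hat S_B)$$

gives $|u-v|_\Gamma\le\sigma+\sqrt{2\nu}\,|u|\le2\sqrt{2\nu}\,\sigma$. Hence $|u|_A^2\le\sigma^2$ and, taking $v_1=u$ in (A.3), $|v|_A^2\le9\sigma^2$. Thus (a) holds with $A_1=A/2$ and $A_2=A/18$.

Next,

$$v'Nu=\operatorname{cov}_\Pi[v'(S-\hat S_B),u'S]=\operatorname{cov}_\Pi[v'\hat S_B,u'(\hat S_B-S)].$$

Consequently, $|v'Nu|$ is bounded by each of

$$\nu|v||u|,\qquad \sqrt{2\nu}\,|v||u|_\Gamma,\qquad \sqrt{2\nu}\,|v|_\Gamma|u|,\qquad 2|v|_\Gamma|u|_\Gamma .$$

Split $u$ and $v$ optimally as in (A.3), and apply one of these bounds to each of the four terms. Then

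$$|v'Nu|\le(\sqrt\nu\,|v_1|+\sqrt2\,|v_2|_\Gamma)(\sqrt\nu\,|u_1|+\sqrt2\,|u_2|_\Gamma)\le3\nu|u|_A|v|_A=18\nu|u|_{A_1}|v|_{A_2}.$$

Lemma 1 now applies with $c=18\nu$. □

**Proof of Proposition 2.** (i) Put $W=P^{-1/2}F'\Delta$. From $F'F\preceq\theta^2(P+F'F)$ we obtain $\|P^{-1/2}F'\|^2\le\theta^2/(1-\theta^2)$. Since $\Delta'\Delta\preceq M$,

$$W'W\preceq\frac{\theta^2}{1-\theta^2}M .$$

By (3.2), $Y=P^{1/2}-W$. By (3.3), therefore,

$$Y'Y=Q+M+W'W,$$

which is a form of the matrix identity of Hua (1955). Since $G=U\Lambda Y$, we have $Q=Y'\Lambda^2Y$, and so $Y'(I-\Lambda^2)Y=M+W'W$. It follows that $0\preceq\Lambda\preceq I$ and that

$$Y'(I-\Lambda)Y\preceq Y'(I-\Lambda^2)Y\preceq\frac{M}{1-\theta^2}. \tag{A.4}$$

Using $P^{1/2}=Y+W$, we also have

$$|(I-\Lambda)^{1/2}P^{1/2}v|\le|(I-\Lambda)^{1/2}Yv|+|Wv|\le\frac{1+\theta}{\sqrt{1-\theta^2}}\,|v|_M .$$

That is,

$$P^{1/2}(I-\Lambda)P^{1/2}\preceq\frac{1+\theta}{1-\theta}M. \tag{A.5}$$

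For $B=UP^{1/2}$,

$$N=L-B'G=P^{1/2}(I-\Lambda)Y. \tag{A.6}$$

The Cauchy–Schwarz inequality, (A.4) and (A.5) give $|v'Nu|\le|u|_M|v|_M/(1-\theta)$. Since $y'M_{\rm uc}y=2y'Ny$ and $|y|_M^2\le\ell(y)$, part (i) follows.

(ii) Define

$$\alpha_1=\frac{1-\theta^2}{\gamma},\qquad \alpha_2=\frac{1-\theta}{(1+\theta)\gamma},$$

$$A_1=\alpha_1Y'(I-\Lambda)Y,\qquad A_2=\alpha_2P^{1/2}(I-\Lambda)P^{1/2}.$$

Note that $\alpha_2\le\alpha_1\le1$. By (A.4) and (A.5), $A_i\preceq M/\gamma\preceq D$. By (A.6), condition (b) of Lemma 1 holds with

$$c=(\alpha_1\alpha_2)^{-1/2}=\frac{\gamma}{1-\theta}.$$

To check (a), put $x=Yu$ and $z=P^{1/2}v$. Then $Gu-Bv=U(\Lambda x-z)$, and (A.4) gives $|u|_D^2\ge\alpha_1x'(I-\Lambda^2)x$. Hence, by (A.1),

$$\begin{aligned}
\operatorname{var}_\Pi[u'S-v'\hat S_{\rm uc}]&\ge\alpha_1\{x'(I-\Lambda^2)x+|\Lambda x-z|^2\}\\
&=\alpha_1\{x'(I-\Lambda)x+z'(I-\Lambda)z+(x-z)'\Lambda(x-z)\}\\
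&\ge|u|_{A_1}^2+|v|_{A_2}^2 .
\end{aligned}$$

Lemma 1 gives the result.

(iii) First let $g$ and $h$ be bounded. For $\Pi=N(0,t\Omega)$, part (ii) and (3.6) give

$$E_\Pi[g(\hat S_{\rm uc})-g(S)]^2\le\frac{2(1+1/t)}{1-\theta}\,E_\Pi[h(Z)-g(S)]^2 .$$

Cancel the normalizing constant of $\Pi$ from both sides. The remaining weight $\exp\{-\beta'\Omega^{-1}\beta/(2t)\}$ increases to one as $t\to\infty$, so monotone convergence gives the assertion.

For general $g$ and $h$, clip both to $[-k,k]$. This does not increase $|h(Z)-g(S)|$. Let $k\to\infty$, and apply Fatou's lemma on the left. □

**Proof of Proposition 3.** We use coordinates in which $D=I$, and write $t=t_*$.

*Upper bound.* Put $W=(P+tI)^{-1/2}F'\Delta$ and $\Xi=(P+tI)^{1/2}-P^{1/2}$. By (4.4), $M\preceq tI$ and $\|W\|\le\sqrt t$. Also, $\|\Xi\|\le\sqrt t$.

By (3.2), $Y_t=(P+tI)^{1/2}-W$, and so (3.3) gives

$$Y_t'Y_t=Q+M+tI+W'W .$$

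Thus $Y_t$ is invertible, $0\preceq\Lambda_t\preceq I$, and

$$Y_t'(I-\Lambda_t)Y_t\preceq Y_t'(I-\Lambda_t^2)Y_t=M+tI+W'W\preceq3tI .$$

Since $P^{1/2}=Y_t+W-\Xi$, it follows that

$$\|(I-\Lambda_t)^{1/2}Y_t\|\le\sqrt{3t},\qquad \|(I-\Lambda_t)^{1/2}P^{1/2}\|\le(\sqrt3+2)\sqrt t .$$

Now $L=(P+tI)^{1/2}Y_t-tI$ and $B'G=P^{1/2}\Lambda_tY_t$. Hence

$$N=P^{1/2}(I-\Lambda_t)Y_t+\{\Xi(P+tI)^{1/2}-tI\}-\Xi W .$$

The symmetric matrix $\Xi(P+tI)^{1/2}$ has eigenvalues $t\sqrt{p+t}/(\sqrt{p+t}+\sqrt p)$, where $p$ runs over the eigenvalues of $P$. These lie in $[t/2,t]$. Therefore

$$\|N\|\le(3+2\sqrt3)t+t/2+t<8t,$$

and Lemma 2 gives $\kappa_\Pi(\hat S_{\rm ridge})\le288t$.

*Lower bound.* Let $\hat S$ be a matching predictor with $\kappa=\kappa_\Pi(\hat S)<\infty$. Linear functionals and Proposition 1(ii) give $\kappa\ge\|M\|$. This finishes the proof if $t=\|M\|$.

Otherwise $t>\|M\|$, and minimality and continuity in (4.4) imply that

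$$\|(P+tI)^{-1/2}(P-L)\|=\sqrt t .$$

Using leading singular vectors of this matrix, choose $u$ and $v$ such that

$$|u|=\frac{\pi}{2\sqrt t},\qquad v'(P+tI)v=1,\qquad v'(P-L)u=\frac\pi2 .$$

In particular, $|v|^2\le1/t$ and $v'Pv\le1$. Define

$$g_0(s)=\exp\{u'(s-\mu)/2-u'\Gamma u/4\},\qquad g_1(s)=g_0(s)e^{iv's}.$$

Evaluated at either $S$ or $\hat S$, both functions have unit $L^2$ norm under $\Pi$. Since $S$ given $Z$ is Gaussian with covariance matrix $I$, the mean conditional variances of $g_0(S)$ and $g_1(S)$ are, respectively,

$$1-e^{-|u|^2/4}\le\frac{\pi^2}{16t},\qquad 1-e^{-|u|^2/4-|v|^2}\le\frac1t\Big(\frac{\pi^2}{16}+1\Big).$$

Inequality (3.4) extends to complex $g$ by adding its real and imaginary versions.

For $V=S$ or $V=\hat S$, put $\chi(V)=E_\Pi[g_0(V)g_1(V)e^{-iv'T}]$. By the Cauchy–Schwarz inequality,

$$|\chi(S)-\chi(\hat S)|\le\sum_{j=0}^1\{E_\Pi|g_j(S)-g_j(\hat S)|^2\}^{1/2}
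\le\sqrt{\frac\kappa t}\Big(\frac\pi4+\sqrt{\frac{\pi^2}{16}+1}\Big)\le2.06\sqrt{\frac\kappa t}. \tag{A.7}$$

Both values of $\chi$ can be computed. The pair $(S,S-T)$ is Gaussian. The vector $S-T$ is centered, has covariance matrix $Q+M$, and satisfies $\operatorname{cov}_\Pi[S-T,S]=L$.

By Proposition 1(ii), $\hat S-T$ is $N(0,P)$ and independent of $T$ under $\Pi$. So $(\hat S,\hat S-T)$ is Gaussian even when $\hat S$ is nonlinear, and $\operatorname{cov}_\Pi[\hat S-T,\hat S]=P$. Hence

$$\chi(S)=\exp\{iv'Lu-v'(Q+M)v/2\},\qquad \chi(\hat S)=\exp\{iv'Pu-v'Pv/2\}.$$

The arguments of these two complex numbers differ by $\pi/2$. Their distance is therefore at least $|\chi(\hat S)|\ge e^{-1/2}$. By (A.7),

$$\kappa\ge\frac{t}{2.06^2\,e}>\frac t{12}. \qquad\square$$
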